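# Sharp bounds on heterogeneous treatment effects in survival analysis under informative censoring from an arbitrary frailty

Claude

*Autonomous unpublished manuscript*

## Abstract

Patients who leave a clinical study often differ from those who stay in ways that nobody recorded. Such hidden heterogeneity, called a *frailty*, makes censoring informative. In this paper, we determine exactly how much bias a frailty of given strength can cause. The frailty may have any dimension and distribution, and its effects may change arbitrarily over time. We bound only how strongly it separates the event hazards and the dropout hazards of the patients at risk. Our main result is a comparison theorem: among all such frailties that fit the data, a scalar monotone one is the worst case, at all time horizons at once. Sharp bounds on survival curves and on the conditional average treatment effect (CATE) then follow from a one-dimensional differential equation. They range from the Kaplan–Meier answer to the worst-case bounds, and they give an exact E-value for informative censoring. The theorem also shows that the classical Clayton copula curve is a sharp lower bound over a nonparametric class. We extend the sharp bounds to hidden confounding and time-varying covariates, and we construct an orthogonal meta-learner, the **FrailB-learner**.

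## 1 Introduction

Dropout is rarely unrelated to prognosis. A patient whose disease advances unnoticed is more likely both to die and to stop attending visits. The data cannot reveal a common cause of this kind [2]. Anyone who reports a survival benefit in a subgroup therefore faces a question: *how strongly would a hidden factor have to act on survival and on dropout to explain the benefit away?*

Wang et al. [1] bound the CATE by limiting the expected survival after dropout. Their lower bound in each arm lets every censored patient fail at the moment of dropout. It is the same whether the hidden factor is overwhelming or absent, so it cannot answer this question. Copula and parametric frailty models answer it only for one assumed form of dependence.

In this paper, we answer it without a model for the hidden factor. In the simplest version, the analyst supplies two numbers: the largest hazard ratio that a hidden binary risk factor can have for the event, and the largest for dropout. We compute the exact set of CATEs that are compatible with these numbers and the data.

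Our **contributions** are as follows. (1) We prove a comparison theorem for frailty models with the same observed distribution (Theorem 5.1). (2) We derive the sharp bounds (Theorem 5.2), also when the frailty confounds treatment or when covariates are updated during follow-up (Appendix B). (3) We give a meta-learner with second-order bias and quasi-oracle guarantees (Section 6).

## 2 Related work

**Bounds under informative censoring:** Peterson [3] gave the assumption-free bounds on a survival curve. They can be narrowed by restricting the hazard after dropout [4], the outcome risk among the missing [5], or the mean survival after dropout [1]. ⇒ *These works restrict the fate of the dropouts. They do not derive it from the strength of a hidden cause.*

**Models for the dependence:** A known copula identifies the survival curve [7]. Varying the parameter of a gamma frailty gives a band [6], and curves from suitably ordered Archimedean copulas are ordered [8]. These are the closest precursors of our comparison theorem. Other approaches specify a selection function [9] or perturb a parametric model locally [10]. ⇒ *Their conclusions hold within the chosen family.*

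**Causal sensitivity analysis:** Bounding both effects of a hidden factor is the idea behind the E-value [11, 12] and its version for selection bias [13]. The marginal sensitivity model [14] has sharp bounds based on quantile thresholds [15], with extensions to outcome constraints [16] and to several discrete periods [17]. Our construction is a dynamic counterpart of those thresholds. For survival outcomes, Hu and Westling [18] and Baitairian et al. [19] treat hidden confounding. Both exclude a hidden cause of censoring and leave that case to future work. ⇒ *These results do not cover a factor with bounded effects on two competing hazards.*

**Research gap:** We know of no earlier sharp bound, even for a single survival curve, over all frailties whose effects on both hazards are bounded.

## 3 Problem setup

**Data:** As in [1], we have covariates $X\in\mathbb R^p$, a discrete treatment $A$, an event time $T$ and a dropout time $C$. We observe $X$, $A$, $\tilde T=\min\{T,C\}$ and $\Delta=1(C\le T)$. Event times are truncated at a finite horizon $t_{\max}$, and patients who reach it count as uncensored.

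**Causal estimand:** Let $S(t\mid x,a)=\mathbb P(T(a)>t\mid X=x)$. The CATE is
$$\tau_{a_1,a_2}(x)=\tau_{a_1}(x)-\tau_{a_2}(x),\qquad \tau_a(x)=\int_0^{t_{\max}}S(t\mid x,a)\,dt .$$

**Assumption 3.1.** (i) *Consistency:* $T=T(A)$. (ii) *Overlap:* $\pi_a(x)=\mathbb P(A=a\mid X=x)>0$. (iii) *Unconfoundedness:* $T(a)\perp A\mid X$. (iv) *Frailty:* there is an unobserved $U$, with values in a standard Borel space, such that $T\perp C\mid X,A,U$. The conditional hazards $\lambda_t(U)$ of $T$ and $\kappa_t(U)$ of $C$ are jointly measurable, and their integrals $\Lambda_t(U)$ and $K_t(U)$ over $[0,t]$ are finite for $t<t_{\max}$.

The variable $U$ can be a whole trajectory of disease severity. We call its law, together with the two hazards, a *frailty model*. From now on we suppress $(x,a)$ where possible.

**Key definitions:** Put $R_t=e^{-\Lambda_t-K_t}$ and $H(t)=\mathbb E R_t=\mathbb P(\tilde T>t)$. The *at-risk law* $\mathbb P_t$ of $U$ is given by $\mathbb E_t[\,\cdot\,]=\mathbb E[R_t\,\cdot\,]/H(t)$. The *observed hazards* are
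$$\bar\lambda_t=\mathbb E_t\lambda_t(U),\qquad \bar\kappa_t=\mathbb E_t\kappa_t(U),$$
with integrals $\bar\Lambda_t$ and $\bar K_t$. They determine, and are determined by, the law of $(\tilde T,\Delta)$. In particular, $H=e^{-\bar\Lambda-\bar K}$. The population Kaplan–Meier curve is $e^{-\bar\Lambda}$.

We write $V\le_{\rm icx}V'$ if $\mathbb E(V-c)_+\le\mathbb E(V'-c)_+$ for all $c$. If the means also agree, we write $V\le_{\rm cx}V'$. This *convex order* says that $V$ is less dispersed than $V'$.

### 3.1 Challenges from informative censoring

The target is $S(t)=H(t)\,\mathbb E_t[e^{K_t(U)}]$, while the data give only the at-risk means of the two hazards. Bounding it is an optimization over all laws of pairs of hazard paths. The constraints at different times are coupled: raising the hazard of a subgroup removes it from the risk set and changes every later constraint. It is thus not evident that a low-dimensional frailty is the worst case, or that one frailty is the worst case for every $t$. The second property is what makes integrated survival bounds sharp for the CATE.

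## 4 Our approach: sharp partial identification under a frailty of bounded strength

An *envelope* is a concave nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$, $g(1)=1$ and $g(z)\le c_g\,z\log(e/z)$ for some constant $c_g$. It may depend measurably on $(t,x,a)$, provided that $c_g$ is free of $t$.

**Assumption 4.1 (Sensitivity model).** For given envelopes $g_T$ and $g_C$, almost every $t$, and every measurable set $B$ of frailty values,
$$\mathbb E_t[\lambda_t1_B]\le\bar\lambda_t\,g_T(\mathbb P_t(B)),\qquad \mathbb E_t[\kappa_t1_B]\le\bar\kappa_t\,g_C(\mathbb P_t(B)).$$

In words, a hidden subgroup that makes up a fraction $z$ of the risk set accounts for at most a fraction $g_T(z)$ of the current events and $g_C(z)$ of the current dropouts. Two cases are of particular interest.

- **Case ① (hazard-ratio bounds).** Take $g_T=h_{\Gamma_T}$ and $g_C=h_{\Gamma_C}$ with $\Gamma_T,\Gamma_C\ge1$, where
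$$h_\Gamma(z)=\frac{\Gamma z}{1-z+\Gamma z}.$$
The assumption then says exactly that no hidden subgroup, compared with its complement, has a hazard ratio above $\Gamma_T$ for the event or above $\Gamma_C$ for dropout. Both numbers can be compared with the hazard ratios of recorded binary risk factors.

- **Case ② (dispersion bounds).** Take $g(z)=\int_0^zY^\downarrow$, where $Y\ge0$ has mean one and an at most exponential tail, and $Y^\downarrow$ is its decreasing quantile function. The assumption then says that the hazard, divided by its at-risk mean, is $\le_{\rm cx}Y$. For $Y$ supported on $\{1/\Gamma,\Gamma\}$, this means that the relative hazard lies in $[1/\Gamma,\Gamma]$.

We construct the worst cases by labelling patients with $u\in(0,1)$, starting with those most prone to drop out.

**Lower bound:** The patients most prone to drop out are also the sickest. Set $f^-=g_T$.

**Upper bound:** They are the healthiest. Set $f^+(z)=1-g_T(1-z)$.

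For either sign, let $z_t=z_t(u)$ solve
$$\dot z_t=\bar\lambda_t\{z_t-f^\pm(z_t)\}+\bar\kappa_t\{z_t-g_C(z_t)\},\qquad z_0=u. \tag{1}$$
We will see that $z_t(u)$ is the rank of patient $u$ in the risk set. The model $\mathcal M^\pm$ has a uniform frailty and hazards
$$\lambda_t^\pm(u)=\bar\lambda_t\,(f^\pm)'(z_t(u)),\qquad \kappa^\pm_t(u)=\bar\kappa_t\,g_C'(z_t(u)), \tag{2}$$
where primes denote right derivatives. Define
$$S^\pm(t\mid u)=e^{-\int_0^t\lambda_s^\pm(u)\,ds},\qquad S^\pm(t)=\int_0^1S^\pm(t\mid u)\,du,\qquad \mu^\pm(x,a)=\int_0^{t_{\max}}S^\pm(t)\,dt. \tag{3}$$
These quantities depend only on the observed hazards and the envelopes.

## 5 Properties of the partial identification bounds

Call a frailty model *$\sigma$-monotone*, for a sign $\sigma=\pm$, if $U$ is uniform on $(0,1)$ and, for every $t$, $\kappa_t(u)$ is nonincreasing and $\sigma\lambda_t(u)$ is nondecreasing in $u$. Our main result compares such a model with an arbitrary one.

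**Theorem 5.1 (Comparison theorem).** *Let $\mathcal M$ be any frailty model, and let $\mathcal M^*$ be $\sigma$-monotone. Suppose that, for almost every $t$ and under the respective at-risk laws,*
$$\lambda_t\le_{\rm cx}\lambda_t^*\qquad\text{and}\qquad\kappa_t\le_{\rm cx}\kappa_t^* .$$
*Then the two models have the same observed distribution, and for every $t<t_{\max}$,*
$$\sigma e^{-\Lambda_t(U)}\le_{\rm icx}\sigma e^{-\Lambda_t^*(U^*)}$$
*under the initial laws of the frailties. In particular, $\sigma S(t)\le\sigma S^*(t)$.*

*Proof.* See Appendix A.1.

The hypotheses concern only one-dimensional distributions at single times. In $\mathcal M$, the dependence between the two hazards and across time is unrestricted.

**Theorem 5.2 (Sharp bounds).** *Under Assumptions 3.1 and 4.1, the following hold.*

*(a) For all $t<t_{\max}$, we have $S^-(t)\le S(t)\le S^+(t)$.*

*(b) Choose a sign for each treatment. There is a full-data distribution that satisfies both assumptions, reproduces the observed distribution, and attains the chosen bounds for all $t$, $x$ and $a$ simultaneously.*

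*(c) For $a_1\neq a_2$, the identified set of $\tau_{a_1,a_2}(x)$ is exactly the closed interval with endpoints*
$$\tau^-(x)=\mu^-(x,a_1)-\mu^+(x,a_2),\qquad \tau^+(x)=\mu^+(x,a_1)-\mu^-(x,a_2).$$

*Proof.* See Appendix A.2.

By (b), the same curves give sharp bounds for survival quantiles and for subgroup averages. They also give the exact range of the mean survival after dropout, which the analyst must bound by hand in [1]. Its endpoints are $(\mu^\pm-\mathbb E\tilde T)/\mathbb P(\Delta=1)$.

**An exact E-value:** In Case ① with $\Gamma_T=\Gamma_C=\Gamma$, let $\Gamma^\star(x)$ be the smallest $\Gamma$ for which $\tau^-(x)\le0$, or infinity if there is none. A frailty of strength $\Gamma$ can explain away the benefit at $x$ if and only if $\Gamma\ge\Gamma^\star(x)$. This answers the question in the introduction.

The comparison theorem also gives a new meaning to the Clayton copula curve [6–8], which was derived from a parametric model.

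**Corollary 5.3 (The Clayton curve is a nonparametric bound).** *Under Assumption 3.1, let $Y$ be gamma distributed with mean one and variance $\theta$. Among all frailty models with $\lambda_t\le_{\rm cx}\bar\lambda_tY$ and $\kappa_t\le_{\rm cx}\bar\kappa_tY$ under $\mathbb P_t$, the sharp lower bound is*
$$S(t)\ge\Big(1+\theta\int_0^tH^{-\theta}\,d\bar\Lambda\Big)^{-1/\theta}.$$
*In particular, suppose only that, at every time, the distribution of each hazard across the patients at risk has a log-concave tail function. Then the sharp lower bound is*
$$S(t)\ge\Big(1+\int_0^t H^{-1}\,d\bar\Lambda\Big)^{-1}.$$

*Proof.* See Appendix A.3.

The second bound has no sensitivity parameter. It covers all frailties whose at-risk hazards have log-concave densities.

**Proposition 5.4 (Width of the bounds).** *In Case ①, put $\ell_T=\log\Gamma_T$ and $\ell_C=\log\Gamma_C$, and fix $t<t_{\max}$.*

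*(a) As $\ell_T,\ell_C\to0$,*
$$S^\pm(t)=e^{-\bar\Lambda_t}\Big[1\pm\frac{\ell_T\ell_C}{3}\Big\{\int_0^t\bar K\,d\bar\Lambda+O(\ell_T+\ell_C)\Big\}\Big].$$

*(b) If $\bar\lambda>0$ almost everywhere and $\Gamma_T=\Gamma_C\to\infty$, then $S^-(t)\to H(t)$ and $S^+(t)\to1-\mathbb P(\tilde T\le t,\Delta=0)$. Hence $\mu^\pm$ converge to the conservative bounds of [1].*

*Proof.* See Appendix A.4.

For weak frailties, the width is governed by the product of the two log hazard ratios. It can therefore be small even under heavy dropout.

## 6 FrailB-learner: A meta-learner for estimating the bounds

We now estimate the bounds in Case ①. We use the two-stage scheme of [1, 20, 21], with a correction built from counting-process residuals as in [22].

### 6.1 Overview of the FrailB-learner

Write $\mu^\pm=\Psi^\pm(\bar\lambda,\bar\kappa)$. Let $r_t(z)$ be the mean remaining lifetime under (2) when (1) is started from $z$ at time $t$. The gradients of $\Psi^\pm$ in the two hazards are
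$$\psi_T(t)=\int_0^1S^\pm(t\mid u)\Big[\{z-f^\pm(z)\}\,r_t'(z)-(f^\pm)'(z)\,r_t(z)\Big]_{z=z_t(u)}du,$$
$$\psi_C(t)=\int_0^1S^\pm(t\mid u)\Big[\{z-g_C(z)\}\,r_t'(z)\Big]_{z=z_t(u)}du. \tag{4}$$

**Stage 1:** On a training sample, estimate $\pi_a$, $\bar\lambda$ and $\bar\kappa$ by any method, giving $\hat\pi_a$ and $\hat\lambda,\hat\kappa\ge0$. Compute $\hat H$, $\hat\psi_T$ and $\hat\psi_C$ from these. Define the residuals
$$\hat M_T(t)=1(\tilde T\le t,\Delta=0)-\hat\Lambda_{t\wedge\tilde T},\qquad \hat M_C(t)=1(\tilde T\le t,\Delta=1)-\hat K_{t\wedge\tilde T}.$$
With all functions evaluated at $(X,a)$, the pseudo-outcome is
$$\hat\phi_a^\pm=\Psi^\pm(\hat\lambda,\hat\kappa)+\frac{1(A=a)}{\hat\pi_a}\int_{[0,t_{\max})}\frac{\hat\psi_T\,d\hat M_T+\hat\psi_C\,d\hat M_C}{\hat H}. \tag{5}$$

**Stage 2:** On an independent i.i.d. sample of size $n$, regress $\hat\phi=\hat\phi^\pm_{a_1}-\hat\phi^\mp_{a_2}$ on $X$.

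### 6.2 Theoretical properties

**Assumption 6.1 (Boundedness).** The true and estimated cumulative observed hazards at $t_{\max}$, the inverse propensities $1/\pi_a$ and $1/\hat\pi_a$, and $\Gamma_T,\Gamma_C$ are bounded by a constant.

Below, $\lesssim$ hides factors that depend only on this constant and $t_{\max}$. Expectations are conditional on the training sample. At $(x,a)$, let $d_T=\int|\hat\lambda-\bar\lambda|\,dt$, $d_C=\int|\hat\kappa-\bar\kappa|\,dt$ and $d_\pi=|\hat\pi_a-\pi_a|$.

**Theorem 6.2 (Second-order bias).** *Under Assumption 6.1, $|\mathbb E[\hat\phi_a^\pm\mid X=x]-\mu^\pm(x,a)|\lesssim\rho_a(x)$, where*
$$\rho_a(x)=d_T(d_C+d_\pi)+\ell_T\ell_C\,(d_T+d_C)(d_T+d_C+d_\pi).$$

*Proof.* See Appendix A.5.

The first term is the usual doubly robust remainder. The second is not doubly robust, but it is of second order and vanishes with the strength of the frailty.

Let $\rho=\rho_{a_1}+\rho_{a_2}$, let $d(x)$ be the sum of the three errors over both arms, and let $\phi$ be the pseudo-outcome built from the true nuisance functions.

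**Theorem 6.3 (Quasi-oracle efficiency and inference).** *Suppose that Assumption 6.1 holds.*

*(a) Let $\hat\tau(x)=\sum_iw_i\hat\phi_i$, with weights that depend only on $x$ and $X_1,\dots,X_n$. Let $\tilde\tau(x)=\sum_iw_i\phi_i$ be its oracle version. Then*
$$\mathbb E\big[(\hat\tau(x)-\tilde\tau(x))^2\mid X_1,\dots,X_n\big]\lesssim\sum_iw_i^2\,d(X_i)^2+\Big(\sum_i|w_i|\,\rho(X_i)\Big)^2 .$$

*(b) Let $\mathcal G$ be a fixed subgroup of positive probability, and let $\hat\tau_{\mathcal G}$ be the mean of the $\hat\phi_i$ with $X_i\in\mathcal G$. If $\mathbb E\,d(X)^2=o_P(1)$ and $\mathbb E\rho(X)=o_P(n^{-1/2})$, then*
$$\sqrt n\,\big(\hat\tau_{\mathcal G}-\mathbb E[\tau^\pm(X)\mid X\in\mathcal G]\big)\xrightarrow{d}N\Big(0,\ \frac{\operatorname{Var}(\phi\mid X\in\mathcal G)}{\mathbb P(X\in\mathcal G)}\Big).$$

*Proof.* See Appendix A.5.

Nuisance errors of order $o_P(n^{-1/4})$ in $L^2$ suffice for (b).

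## 7 Example

Consider one stratum with equal observed hazards, at the time when $\bar\Lambda=\bar K=\log2$. By then, 37.5% of the patients have dropped out. The values below come from the formulas above; we report no simulations.

| Assumption | Survival probability |
|---|---|
| Independent censoring | $0.5$ |
| None (worst case, as in [1, 3]) | between $0.25$ and $0.625$ |
| Log-concave at-risk hazards | at least $0.4$ |
| $\Gamma_T=\Gamma_C=2$, leading term of Proposition 5.4(a) | about $0.5\pm0.019$ |

**Conclusion:** The worst case over all frailties of a given strength is one-dimensional, and a single differential equation computes it. This turns hazard-ratio statements about hidden risk factors into exact statements about treatment effects. The strength itself cannot be learned from the data. Estimation for nonsmooth envelopes and for the extensions in Appendix B remains **future work**.

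## References

[1] Y. Wang, D. Frauen, J. Schweisthal, M. Schröder, and S. Feuerriegel. Assessing the robustness of heterogeneous treatment effects in survival analysis under informative censoring. arXiv:2510.13397, 2025.

[2] A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. *PNAS*, 72, 1975.

[3] A. V. Peterson. Bounds for a joint distribution function with fixed sub-distribution functions: Application to competing risks. *PNAS*, 73, 1976.

[4] E. V. Slud and L. V. Rubinstein. Dependent competing risks and summary survival curves. *Biometrika*, 70, 1983.

[5] M. Rubinstein, D. Agniel, L. Han, M. Horvitz-Lennon, and S.-L. Normand. Bounding causal effects with an unknown mixture of informative and non-informative missingness. arXiv:2411.16902, 2024.

[6] J. P. Klein and M. L. Moeschberger. Bounds on net survival probabilities for dependent competing risks. *Biometrics*, 44, 1988.

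[7] M. Zheng and J. P. Klein. Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika*, 82, 1995.

[8] L.-P. Rivest and M. T. Wells. A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. *Journal of Multivariate Analysis*, 79, 2001.

[9] D. O. Scharfstein and J. M. Robins. Estimation of the failure time distribution in the presence of informative censoring. *Biometrika*, 89, 2002.

[10] F. Siannis, J. Copas, and G. Lu. Sensitivity analysis for informative censoring in parametric survival models. *Biostatistics*, 6, 2005.

[11] P. Ding and T. J. VanderWeele. Sensitivity analysis without assumptions. *Epidemiology*, 27, 2016.

[12] T. J. VanderWeele and P. Ding. Sensitivity analysis in observational research: Introducing the E-value. *Annals of Internal Medicine*, 167, 2017.

[13] L. H. Smith and T. J. VanderWeele. Bounding bias due to selection. *Epidemiology*, 30, 2019.

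[14] Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 101, 2006.

[15] J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 118, 2023.

[16] Y. Zhang, W. Xu, and Z. Tan. Enhanced marginal sensitivity model and bounds. Preprint, 2025.

[17] Z. Tan. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725, 2023.

[18] R. Hu and T. Westling. Nonparametric sensitivity analysis for unobserved confounding with survival outcomes. arXiv:2511.01412, 2025.

[19] J.-B. Baitairian, B. Sebastien, R. Jreich, S. Katsahian, and A. Guilloux. Doubly valid and doubly sharp sensitivity analysis to unobserved confounding for survival outcomes. arXiv:2609.18713, 2026.

[20] E. H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*, 17, 2023.

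[21] M. Oprescu, J. Dorn, M. Ghoummaid, A. Jesson, N. Kallus, and U. Shalit. B-learner: Quasi-oracle bounds on heterogeneous causal effects under hidden confounding. In *ICML*, 2023.

[22] T. Westling, A. Luedtke, P. B. Gilbert, and M. Carone. Inference for treatment-specific survival curves using machine learning. *JASA*, 119, 2024.

[23] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

## Appendix A: Proofs

### A.1 Proof of Theorem 5.1

Let $V$ be integrable on a finite measure space, let $V^\downarrow$ be its decreasing rearrangement, and put $L_V(m)=\int_0^mV^\downarrow$. We use three standard facts (see [23, Chapters 3–4] for the orders).

- **(R1)** $L_V(m)=\max\{\int Vb:\ 0\le b\le1,\ \int b=m\}$.
- **(R2)** $\int(V-c)_+=\max_m\{L_V(m)-cm\}$. If $|V|\le1$, then $L_V(m)=\min_{|c|\le1}\{cm+\int(V-c)_+\}$. For equal total masses, $V\le_{\rm icx}V'$ if and only if $L_V\le L_{V'}$.
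- **(R3)** Suppose that $W\ge0$ satisfies $\int_BW\le\int_0^{|B|}k$ for all sets $B$, where $|B|$ is the mass of $B$ and $k\ge0$. Then $\int WY\le\int kY^\downarrow$ for all $Y\ge0$. This follows by integrating over the level sets of $Y$.

We prove a slightly more general statement, which Appendix B.2 also uses.

**Lemma A.1.** *Let the hypotheses of Theorem 5.1 hold on $[0,t]$. Take a constant $\omega\ge0$ and bounded nonnegative functions $q(U)$ and $q^*(u)$, with $\sigma q^*$ nonincreasing. For $s\le t$, put*
$$V_s=\sigma\Big\{\omega\int_s^te^{-(\Lambda_{s'}-\Lambda_s)}\,ds'+e^{-(\Lambda_t-\Lambda_s)}q\Big\},$$
*and define $V_s^*$ in the same way. If $V_s\le_{\rm icx}V_s^*$ under the time-$s$ at-risk laws for $s=t$, then the same holds for every $s\le t$.*

Theorem 5.1 is the case $\omega=0$, $q=q^*=1$, $s=0$.

*Proof.* Convex order implies equal means. The two models therefore have the same observed hazards and the same $H$. Rescale so that $\sigma V_s$ and $\sigma V_s^*$ lie in $[0,1]$. By $\sigma$-monotonicity, $V_s^*(u)$ is nonincreasing in $u$.

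*Step 1: The gap.* Let $L_s$ and $L_s^*$ be the functions $L_V$ of $V_s$ and $V^*_s$ under the measures $R_s\,d\mathbb P$ and $R_s^*\,du$. Both measures have mass $H(s)$. Define
$$\varepsilon(s)=\max_m\{L_s(m)-L_s^*(m)\}=\max_{|c|\le1}\big\{\mathbb E(R_sV_s-cR_s)_+-\mathbb E(R_s^*V_s^*-cR_s^*)_+\big\}. \tag{6}$$
The two expressions agree by (R2). We have $0\le\varepsilon\le H$ and $\varepsilon(t)=0$, and we must show that $\varepsilon\equiv0$.

Along each path,
$$\partial_sR_s=-(\lambda_s+\kappa_s)R_s,\qquad \partial_s(R_sV_s)=-\sigma\omega R_s-\kappa_sR_sV_s . \tag{7}$$
The right sides are integrable in $(s,U)$, because $\mathbb E\int_0^t(\lambda_s+\kappa_s)R_s\,ds\le1$. Hence $R_s$, $R_sV_s$ and their starred versions are absolutely continuous curves in $L^1$. By the Lebesgue differentiation theorem for Bochner integrals, they are differentiable in $L^1$ at almost every $s$, with derivatives (7). The second expression in (6) shows that $\varepsilon$ is absolutely continuous.

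*Step 2: The derivative of the gap.* Fix $s\in(0,t)$ at which these derivatives and $\varepsilon'(s)$ exist and the two convex orders hold. Let $m$ attain the first maximum in (6), and let $b$ attain $L_s(m)$ in (R1). Choose $u\in[0,1]$ with $\int_0^uR_s^*=m$, and put $b^*=1_{(0,u)}$. Since $V_s^*$ is nonincreasing, $b^*$ attains $L_s^*(m)$.

Keep $b$ and $u$ fixed. For $s'$ near $s$, put $c_{s'}=V^*_{s'}(u)$ if $0<u<1$. Put $c_{s'}=1$ if $u=0$, and $c_{s'}=-1$ if $u=1$. In each case, $c_{s'}$ is continuous in $s'$ and $(V_{s'}^*-c_{s'})_+=(V^*_{s'}-c_{s'})b^*$. So (6) gives
$$\varepsilon(s')\ge\mathbb E[R_{s'}V_{s'}b]-\mathbb E[R^*_{s'}V^*_{s'}b^*]-c_{s'}\big\{\mathbb E[R_{s'}b]-\mathbb E[R^*_{s'}b^*]\big\},$$
with equality at $s'=s$. The term in braces is differentiable at $s$ and vanishes there. The right side is thus differentiable at $s$, and its derivative must equal $\varepsilon'(s)$. Write $c=c_s$ and drop the time index. By (7), $-\varepsilon'(s)=I_T+I_C$, where
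$$I_T=-c\,\big\{\mathbb E[\lambda Rb]-\mathbb E[\lambda^*R^*b^*]\big\},\qquad I_C=\mathbb E[\kappa R(V-c)b]-\mathbb E[\kappa^*R^*(V^*-c)_+].$$

*Step 3: The event term is nonpositive.* If $u\in\{0,1\}$, then $b$ and $b^*$ are the same constant almost surely, and $I_T=0$. Otherwise $\sigma c\ge0$.

For $\sigma=-$, the function $b^*$ selects the mass $m$ with the largest values of $\lambda^*$. By (R1) and $\lambda\le_{\rm cx}\lambda^*$, the difference in braces is nonpositive. For $\sigma=+$, the same argument applies to $1-b$ and $1-b^*$. As the totals are equal, the difference is nonnegative. In both cases, $I_T\le0$.

*Step 4: The dropout term is controlled by the gap.* Let $k$, $v$ and $v^*$ be the decreasing rearrangements of $\kappa^*$, $V$ and $V^*$. Put $G_s(m)=\int_0^mk$. Use $(V-c)b\le(V-c)_+$ and (R3) for the first term of $I_C$. For the second, use that $\kappa^*$ and $V^*$ are both nonincreasing in $u$. This gives
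$$I_C\le\int_0^{H(s)}k\,\{(v-c)_+-(v^*-c)_+\}.$$
Let $D(m)=\int_0^m\{(v-c)_+-(v^*-c)_+\}$. Since $|v-v^*|\le1$, we have $D(m)\le m$. Moreover,
$$\int_0^m(v-c)_+=\max_{m'\le m}\{L_s(m')-cm'\},$$
and likewise for $v^*$, so $D(m)\le\varepsilon(s)$.

Let $m_y$ be the length of the initial interval $\{k>y\}$. Integrating over $y$ yields
$$-\varepsilon'(s)\le I_C\le\int_0^\infty D(m_y)\,dy\le\int_0^\infty\min\{m_y,\varepsilon(s)\}\,dy=G_s(\varepsilon(s)). \tag{8}$$

*Step 5: The gap stays zero.* The function $G_s$ need not be Lipschitz at zero, so we use a barrier. Fix $u_0\in(0,1)$ and put $\nu(s)=\int_0^{u_0}R_s^*$. Then $0<\nu\le u_0$, and almost everywhere
$$-\nu'(s)\ge\int_0^{u_0}\kappa_s^*R_s^*=G_s(\nu(s)).$$
Wherever $\varepsilon\ge\nu$, inequality (8) and the concavity of $G_s$ give
$$\big(\log(\varepsilon/\nu)\big)'\ge \frac{G_s(\nu)}{\nu}-\frac{G_s(\varepsilon)}{\varepsilon}\ge0 .$$
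If $\varepsilon/\nu$ exceeded one at some time, it would therefore stay above one until time $t$. This contradicts $\varepsilon(t)=0$. Hence $\varepsilon\le\nu\le u_0$, and we let $u_0\downarrow0$. ∎

### A.2 Proof of Theorem 5.2

*The flow exists.* On $[\delta,1-\delta]$, the functions $f^\pm$ and $g_C$ have slopes at most $1/\delta$. So (1) has unique absolutely continuous local solutions in $(0,1)$.

Every envelope satisfies $0\le g(z)-z\le\min\{g(z),1-z\}$. With $\delta_t=\min\{z_t,1-z_t\}$, it follows that
$$|\dot z_t|\le c\,(\bar\lambda_t+\bar\kappa_t)\,\delta_t\log(e/\delta_t)$$
for a constant $c$. Thus $\log\log(e/\delta_t)$ changes at an integrable rate, and solutions never reach $0$ or $1$, forward or backward in time. Hence $u\mapsto z_t(u)$ is an increasing, locally Lipschitz bijection of $(0,1)$.

*The models $\mathcal M^\pm$ are admissible.* For $u<u'$, the logarithmic time derivative of $z_t(u')-z_t(u)$ is the difference quotient of the right side of (1). As $u'\downarrow u$, the difference quotients of $f^\pm$ and $g_C$ converge boundedly to their right derivatives. Therefore
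$$\partial_uz_t(u)=\exp\int_0^t\{\bar\lambda_s+\bar\kappa_s-\lambda_s^\pm(u)-\kappa_s^\pm(u)\}\,ds=\frac{R_t^\pm(u)}{H(t)} .$$
Integration gives $\int_0^uR_t^\pm=H(t)\,z_t(u)$. Consequently,
$$z_t(U)\text{ is uniform under the at-risk law of }\mathcal M^\pm . \tag{9}$$
By (2) and (9), the at-risk hazards of $\mathcal M^\pm$ have $L_{\lambda^\pm_t}=\bar\lambda_tg_T$ and $L_{\kappa^\pm_t}=\bar\kappa_tg_C$. So $\mathcal M^\pm$ has the given observed hazards and, by (R1), satisfies Assumption 4.1. It is $\pm$-monotone, since $g_C$ and $f^-$ are concave and $f^+$ is convex.

*Part (a).* Take any model that satisfies Assumption 4.1, and let $0\le b\le1$. By Jensen's inequality,
$$\mathbb E_t[\lambda_tb]=\int_0^1\mathbb E_t[\lambda_t1(b>y)]\,dy\le\bar\lambda_t\int_0^1g_T(\mathbb P_t(b>y))\,dy\le\bar\lambda_t\,g_T(\mathbb E_tb).$$
By (R1) and (R2), $\lambda_t\le_{\rm cx}\lambda_t^\pm$. The same holds for $\kappa_t$. Theorem 5.1 now bounds $\mathbb P(T>t\mid x,a)$, which equals $S(t\mid x,a)$ by Assumption 3.1.

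*Part (b).* Draw $(X,A)$ from its observed law and an independent uniform $U$. Given these, draw all potential event and dropout times independently. For treatment $a$, use the hazards (2) of the stratum $(X,a)$ with the chosen sign. These hazards are measurable in $x$, because solutions of (1) depend measurably on parameters. The resulting law has all the stated properties.

*Part (c).* The endpoints are valid by (a) and attained by (b). For the values in between, replace $g_C(z)$ by the smaller envelope $(1-\vartheta)z+\vartheta g_C(z)$, with $\vartheta\in[0,1]$. At $\vartheta=0$, dropout does not depend on $U$, so both signs give $e^{-\bar\Lambda}$. It remains to show that $\mu^\pm$ is continuous in $\vartheta$.

For fixed $u$ and $t$, the trajectories on $[0,t]$ are continuous in $\vartheta$ and stay in a compact subset of $(0,1)$. Fix $\vartheta$. For each $s$, the function $(f^\pm)'$ has countably many jumps and $z_s$ is injective. By Fubini's theorem, $z_s(u)$ is a continuity point of $(f^\pm)'$ for almost all $(s,u)$. Dominated convergence in (3) finishes the proof. ∎

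### A.3 Proof of Corollary 5.3

Consider the model with frailty $Y$ and hazards $YH^{-\theta}\bar\lambda$ and $YH^{-\theta}\bar\kappa$. It is monotone with $\sigma=-$ once $Y$ is written as a decreasing function of a uniform variable. Its total cumulative hazard is $Y(H^{-\theta}-1)/\theta$.

Among the patients at risk, $Y$ is therefore gamma distributed with shape $1/\theta$ and scale $\theta H^\theta$. So $YH^{-\theta}$ has the original law of $Y$, and the model meets both convex-order constraints with equality. The gamma Laplace transform shows that its survival curve is the stated one. Theorem 5.1 gives the first claim.

Next, let $W\ge0$ have mean one, and let $\mathbb P(W\ge y)$ be log-concave on $[0,\infty)$. The concave function $\log\mathbb P(W\ge y)+y$ vanishes at zero. Hence $\mathbb P(W\ge y)-e^{-y}$ is first nonnegative and then nonpositive. Its total integral is zero, so all its tail integrals are nonpositive. Thus $W\le_{\rm cx}Y$ for $\theta=1$, and the second bound follows. The model above attains it, since the exponential law has a log-concave tail. ∎

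### A.4 Proof of Proposition 5.4

*Smooth dependence.* In Case ①, $f^\pm=h_{e^\alpha}$ with $\alpha=\mp\ell_T$, and $g_C=h_{e^\beta}$ with $\beta=\ell_C$. The triple
$$\Big(z_t,\ S^\pm(t\mid u),\ \int_0^tS^\pm(s\mid u)\,ds\Big)$$
solves a differential equation that is affine in $(\bar\lambda,\bar\kappa)$. Its coefficients are smooth in the state and in $(\alpha,\beta)$.

On bounded sets of $(\bar\lambda,\bar\kappa,\alpha,\beta)\in L^1\times L^1\times\mathbb R^2$, the state stays in a compact set, uniformly in $u\in[0,1]$. The implicit function theorem, applied to the integral equation, shows that the solution is a smooth function of these inputs. Grönwall's inequality, applied to the variational equations, bounds each derivative uniformly on such sets.

*Part (a).* Write $S_{\alpha,\beta}$ for $S^\pm(t)$. If $\alpha=0$ or $\beta=0$, then one hazard is free of $U$ and $S_{\alpha,\beta}=e^{-\bar\Lambda_t}$. Hence
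$$S_{\alpha,\beta}-e^{-\bar\Lambda_t}=\int_0^\alpha\!\!\int_0^\beta\partial_\alpha\partial_\beta S . \tag{10}$$
Since $\partial_\alpha h_{e^\alpha}(z)=z(1-z)$ at $\alpha=0$, we have
$$\partial_\alpha S\big|_{\alpha=0}=-e^{-\bar\Lambda_t}\int_0^1\!\!\int_0^t\{1-2z_s(u)\}\,d\bar\Lambda_s\,du,\qquad \partial_\beta z_s(u)\big|_{\alpha=\beta=0}=-\bar K_s\,u(1-u).$$
The mixed derivative at the origin is thus $-\frac13e^{-\bar\Lambda_t}\int_0^t\bar K\,d\bar\Lambda$. Inserting it into (10) proves (a).

*Part (b).* Put $F_T(s)=\int_0^sH\,d\bar\Lambda$ and $F_C(s)=\int_0^sH\,d\bar K$, so that $H=1-F_T-F_C$. Every model satisfies $H\le S\le1-F_T$.

For the lower bound, (1) integrates to
$$z_s(1-z_s)^{-\Gamma}=u(1-u)^{-\Gamma}H(s)^{\Gamma-1}.$$
If $u<1-H(t)$, then $\Gamma z_s\to0$ uniformly on a left neighborhood of $t$. There, $h_\Gamma'(z_s)\to\infty$, so $S^-(t\mid u)\to0$. Hence $\limsup S^-(t)\le H(t)$.

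For the upper bound, take $F_C(t)<u<1-F_T(t)$. Then $\zeta_s=(u-F_C(s))/H(s)$ stays in some interval $[2\delta,1-2\delta]$ on $[0,t]$. By (1),
$$\partial_s(Hz_s)=-H\{\bar\lambda_s h_{1/\Gamma}(z_s)+\bar\kappa_s h_\Gamma(z_s)\}.$$
On $[\delta,1-\delta]$, both $h_{1/\Gamma}$ and $1-h_\Gamma$ are at most $1/(\Gamma\delta)$. Until $z_s$ leaves this interval, we thus have $|z_s-\zeta_s|\le1/(\Gamma\delta H(t))$. For large $\Gamma$, it never leaves. Then $h'_{1/\Gamma}(z_s)\le1/(\Gamma\delta^2)$, so $S^+(t\mid u)\to1$. By monotonicity in $u$, this holds for all $u<1-F_T(t)$. Hence $\liminf S^+(t)\ge1-F_T(t)$.

Integrating the two limits over $t$ gives $\mathbb E\tilde T$ and $\mathbb E[(1-\Delta)\tilde T+\Delta t_{\max}]$. These are the conservative bounds of [1]. ∎

### A.5 Proofs of Theorems 6.2 and 6.3

*The gradient.* By Appendix A.4, $\Psi=\Psi^\pm$ is smooth in $\eta=(\bar\lambda,\bar\kappa)$. A patient in state $(z,S)$ at time $t$ contributes a further $S\,r_t(z)$ to $\Psi$. By variation of constants, the gradient at time $t$ is the derivative of this quantity along the vector field that multiplies the input. This field is $(z-f^\pm(z),\,-(f^\pm)'(z)S)$ for $\bar\lambda$, and $(z-g_C(z),\,0)$ for $\bar\kappa$. Integration over $u$ gives (4).

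*Theorem 6.2.* Given $X=x$ and $A=a$, the increments $d\hat M_T$ and $d\hat M_C$ have means $H(\bar\lambda-\hat\lambda)\,dt$ and $H(\bar\kappa-\hat\kappa)\,dt$. With $\hat\psi=(\hat\psi_T,\hat\psi_C)$, the bias of (5) is therefore
$$\Big\{\Psi(\hat\eta)+\int\hat\psi\cdot(\eta-\hat\eta)\,dt-\Psi(\eta)\Big\}+\int\Big(\frac{\pi_aH}{\hat\pi_a\hat H}-1\Big)\hat\psi\cdot(\eta-\hat\eta)\,dt. \tag{11}$$
This expression is linear in the functional $\Psi$. Split $\Psi=\Psi_0+\Psi_1$, where $\Psi_0=\int e^{-\bar\Lambda}\,dt$.

By (10), the first two derivatives of $\Psi_1$ in $\eta$ are $O(\ell_T\ell_C)$. Also, $|H-\hat H|\le d_T+d_C$. Taylor's theorem then bounds (11) for $\Psi_1$ by a constant times the second term of $\rho_a$.

For $\Psi_0$, the gradient at $\hat\eta$ is $(\hat\psi_0,0)$, with $\hat\psi_0(t)=-\int_t^{t_{\max}}e^{-\hat\Lambda}$. Differentiating $e^{\hat\Lambda-\bar\Lambda}$ in time shows that
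$$\Psi_0(\eta)-\Psi_0(\hat\eta)=\int\hat\psi_0\,e^{\hat\Lambda-\bar\Lambda}(\bar\lambda-\hat\lambda)\,dt .$$
So (11) for $\Psi_0$ equals
$$\int\hat\psi_0\,e^{\hat\Lambda-\bar\Lambda}\Big(\frac{\pi_a}{\hat\pi_a}e^{\hat K-\bar K}-1\Big)(\bar\lambda-\hat\lambda)\,dt=O\big(d_T(d_C+d_\pi)\big).$$

*Theorem 6.3.* The gradients are continuous in $t$, and the second derivative of $\Psi$ is bounded. Hence $\sup_t|\hat\psi-\psi|\lesssim d_T+d_C$, and (5) gives $|\hat\phi_i-\phi_i|\lesssim d(X_i)$. By Theorem 6.2, $\mathbb E[\phi\mid X]=\tau^\pm(X)$ and $|\mathbb E[\hat\phi_i-\phi_i\mid X_i]|\lesssim\rho(X_i)$.

The differences $\hat\phi_i-\phi_i$ are conditionally independent, so the bias–variance decomposition gives (a). For (b), the same bounds show that
$$\frac1n\sum_i1(X_i\in\mathcal G)(\hat\phi_i-\phi_i)=o_P(n^{-1/2}).$$
The central limit theorem for the bounded variables $\phi_i$ and Slutsky's lemma complete the proof. ∎

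## Appendix B: Extensions

### B.1 Hidden confounding

Let $A\in\{0,1\}$, and allow the same $U$ to affect treatment. Replace Assumption 3.1(iii) by $T(a)\perp A\mid X,U$ and
$$\mathbb P(U\in B\mid x,A=1-a)\le g_A\big(\mathbb P(U\in B\mid x,A=a)\big)\quad\text{for all }B\text{ and both }a. \tag{12}$$
Here $g_A$ is a strictly increasing envelope, free of $t$ and $a$, with the symmetry $g_A(y)=1-g_A^{-1}(1-y)$.

The choice $g_A(z)=\min\{\Gamma z,\,1-(1-z)/\Gamma\}$ is the marginal sensitivity model used in [19]. The choice $g_A=h_\Gamma$ bounds the odds ratio between treatment and any hidden binary factor.

**Theorem B.1.** *In this model, parts (a) and (b) of Theorem 5.2 hold with $S^\pm(t)$ replaced by*
$$\int_0^1\{\pi_a+(1-\pi_a)\,g_A'(u)\}\,S^\pm(t\mid u)\,du .$$
*In particular, the resulting bounds on the CATE are sharp.*

*Proof.* Fix $a$ and $\sigma$. Let $W$ be the density of the law of $U$ given $A=1-a$ with respect to its law given $A=a$. It exists by (12). Put $V=\sigma e^{-\Lambda_t(U)}$. Then
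$$\sigma S(t\mid x,a)=\mathbb E\big[\{\pi_a+(1-\pi_a)W\}V\mid x,A=a\big].$$
Apply (R3) to $V+1$. Since both weights have mean one, this bounds the right side by $\int_0^1\{\pi_a+(1-\pi_a)g_A'\}V^\downarrow$. Theorem 5.1, applied within the arm, gives $\int_0^mV^\downarrow\le\int_0^m\sigma S^\sigma(t\mid u)\,du$ for all $m$. The weight is nonnegative and nonincreasing, so the bound follows.

For attainment, let $U$ be uniform given $A=1$ and have distribution function $g_A$ given $A=0$. Put $u_1=U$ and $u_0=1-g_A(U)$. By the symmetry of $g_A$, each $u_a$ is uniform given $A=a$ and has distribution function $g_A$ given $A=1-a$. Since $g_A'$ is nonincreasing, (12) holds. Generate the potential times for treatment $a$ from (2), with label $u_a$ and the chosen sign. This reproduces the data and attains the bounds in both arms. ∎

### B.2 Time-varying covariates

Let $0=t_0<t_1<\dots<t_{J+1}=t_{\max}$. For $1\le j\le J$, a marker $W_j$ with finitely many values is recorded at time $t_j$ for the patients at risk. We include the whole marker path in $U$ and assume finite cumulative hazards at $t_{\max}$. The effect of the frailty on the markers is unrestricted.

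The patients at risk at $t_j$ with history $w=(w_1,\dots,w_j)$ form a frailty model on $[t_j,t_{j+1}]$. We impose Assumption 4.1 on each of these models, relative to its own observed hazards. Fix $\sigma$, and let $z^w_t(u)$ and $S^w(t\mid u)$ be given by (1)–(3), started at $t_j$. Define, backward in $j$,
$$r^w(u)=\int_{t_j}^{t_{j+1}}S^w(t\mid u)\,dt+S^w(t_{j+1}\mid u)\;Q^w\big(z^w_{t_{j+1}}(u)\big).$$

For $j=J$, set $Q^w=0$. For $j<J$, let $Z$ be uniform, and let $W$ be independent of $Z$, with the observed law of $W_{j+1}$ among the patients at risk at $t_{j+1}$ with history $w$. Then $Q^w$ is the function for which $\sigma Q^w$ is nonincreasing and $Q^w(Z)$ has the law of $r^{(w,W)}(Z)$.

**Theorem B.2.** *With $\emptyset$ the empty history, $\int_0^1r^{\emptyset}(u)\,du$ is the sharp upper bound on $\tau_a(x)$ for $\sigma=+$, and the sharp lower bound for $\sigma=-$. The bounds can be attained in all strata simultaneously.*

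*Proof.* Let $m_j(U)$ be the mean remaining lifetime from $t_j$, given $U$ and survival to $t_j$, and put $m_{J+1}=0$. We claim that $\sigma m_j\le_{\rm icx}\sigma r^w(Z)$ among the patients at risk at $t_j$ with history $w$.

The order $\le_{\rm icx}$ is preserved by mixing over $W_{j+1}$. The claim for $j+1$ therefore gives $\sigma m_{j+1}\le_{\rm icx}\sigma Q^w(Z)$ among the patients with history $w$ who are at risk at $t_{j+1}$. For $j=J$, this holds trivially. By (9), it is the hypothesis of Lemma A.1 on $[t_j,t_{j+1}]$, with $\omega=1$, $q=m_{j+1}$ and $q^*=Q^w\circ z^w_{t_{j+1}}$. The lemma gives the claim for $j$. Taking means at $j=0$ proves validity.

For attainment, draw a uniform $Z_0$. Given the draws up to stage $j$, with history $w$, draw $(W_{j+1},Z_{j+1})$ from the conditional law of $(W,Z)$ given
$$r^{(w,W)}(Z)=Q^w\big(z^w_{t_{j+1}}(Z_j)\big).$$
Let $U$ collect all these variables. On $[t_j,t_{j+1})$, use the hazards (2) for history $w$ with label $Z_j$.

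Suppose that $Z_j$ is uniform among the patients at risk at $t_j$ with history $w$. By (9), $z^w_{t_{j+1}}(Z_j)$ is uniform among those still at risk at $t_{j+1}$. The hazards up to that time involve only the draws up to stage $j$. So $(W_{j+1},Z_{j+1})$ has the law of $(W,Z)$ in that risk set.

By induction, the model reproduces the observed hazards and marker laws and satisfies Assumption 4.1 within each history. By construction, $m_j(U)=r^w(Z_j)$ almost surely, so the bound is attained. Independent constructions for the different treatments attain all bounds at once. ∎
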